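\documentclass[a4paper]{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\CC}{\mathbb C}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\EE}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\cR}{\mathcal R}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\ud}{\,\mathrm d}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\dual}[2]{\langle #1,#2\rangle}
\newcommand{\step}[1]{\medskip\noindent\emph{#1}}
\renewcommand{\labelenumi}{(\alph{enumi})}
\allowdisplaybreaks

\begin{document}

\title{The Weiss conjecture and the $H^\infty$-calculus on the half plane}
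\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove the Weiss conjecture with scalar output for all bounded
$C_0$-semigroups on Hilbert spaces, and on Banach spaces of cotype~$2$,
whose negative generator has a bounded $H^\infty$-calculus on the right half
plane. On Hilbert spaces we obtain a converse. The calculus is bounded (on
rational functions) if and only if a local form of the conjecture, in which
the time horizon may depend on the frequency, holds for the semigroup and
for its adjoint. The localisation cannot be omitted: we construct an
exponentially stable Hilbert space semigroup with unbounded calculus which,
together with its adjoint, satisfies the scalar Weiss conjecture.
\end{abstract}

\maketitle

\section{Introduction}

The object of this paper is the observed linear system
\begin{equation}\label{eq:system}
 x'(t)+Ax(t)=0,\qquad x(0)=x_0,\qquad y(t)=Cx(t)\qquad(t>0).
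\end{equation}
Throughout, $-A$ generates a $C_0$-semigroup $T(\cdot)$ on a complex Banach
space $X$, and $M=\sup_{t\ge0}\norm{T(t)}$ is finite. The observation
operator $C$ is bounded from $\cD(A)$, with the graph norm, into a Banach
space $Y$. We call $C$ \emph{scalar} if $Y=\CC$.

\begin{definition}
The operator $C$ is \emph{admissible} if
$\norm{CT(\cdot)x}_{L^2(\RR_+;Y)}\lesssim\norm x$ for $x\in\cD(A)$. It is
\emph{weakly admissible} if
$\norm{\dual{CT(\cdot)x}{y^*}}_{L^2(\RR_+)}\lesssim\norm x\norm{y^*}$ for
$x\in\cD(A)$ and $y^*\in Y^*$.
\end{definition}

We want to relate the resolvent test for admissibility to the functional
calculus of $A$, without assuming that the semigroup is analytic. Let $\CC_+$
be the open right half plane. Its Hardy spaces are denoted by $H^p$, and
$\norm f_p$ is the norm of $s\mapsto f(is)$ in $L^p(\RR)$. Our reference for
Hardy spaces, outer functions and BMO is \cite{Garnett}. Let $\cR$ be the
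algebra of rational functions that are bounded on $\CC_+$.

\begin{definition}
We say that $A$ has a \emph{bounded calculus on $\CC_+$} if there is a
constant $\kappa$ with $\norm{f(A)}\le\kappa\norm f_\infty$ for all
$f\in\cR$.
\end{definition}

In other words, the cogenerator $(A-1)(A+1)^{-1}$ is polynomially bounded.
For exponentially stable semigroups the estimate extends to all $f\in
H^\infty$, so that this is the usual bounded $H^\infty$-calculus. By von
Neumann's inequality it holds for contraction semigroups on Hilbert spaces.
Taking Pisier's operator \cite{Pisier} as a cogenerator, one sees that it
also holds for some semigroups that are not similar to a contraction
semigroup.

A point $\la\in\CC_+$ is always written $\la=r+is$, and we put
\[
 \phi_\la(z)=\frac{r}{\bar\la+z},\qquad k_\la(z)=\frac{r^{1/2}}{\bar\la+z}.
\]
Thus $\norm{\phi_\la}_\infty=1$ and $\norm{k_\la}_2^2=\pi$. Plancherel's
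theorem gives the Littlewood--Paley identity
\begin{equation}\label{eq:LP}
 \iint_{\CC_+}|f'(\la)|^2\,r\ud r\ud s=\tfrac14\norm f_2^2,\qquad f\in H^2.
\end{equation}

\section{The Weiss condition and boundedness of the calculus}

\begin{definition}
The operator $C$ satisfies the \emph{Weiss condition} if
\begin{equation}\label{eq:weiss}
 \sup_{\la\in\CC_+}r^{1/2}\norm{C(\la+A)^{-1}}<\infty .
\end{equation}
We say that $A$ has the \emph{Weiss property} if every scalar $C$ that
satisfies \eqref{eq:weiss} is admissible.
\end{definition}

Weak admissibility always implies \eqref{eq:weiss}. Weiss \cite{Weiss}
conjectured that, on Hilbert spaces, \eqref{eq:weiss} implies admissibility.
For infinite-dimensional $Y$ this fails already for the shift \cite{JPP}.
For scalar $C$ it fails for certain analytic semigroups \cite{JZ}. The main
positive result without analyticity is due to Jacob and Partington.

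\begin{theorem}[\cite{JP}]\label{thm:JP}
If $-A$ generates a contraction semigroup on a Hilbert space, then $A$ has
the Weiss property.
\end{theorem}

Much more is known for bounded analytic semigroups with injective generator.
Le~Merdy \cite{LeMerdy} showed that the conjecture then holds for all $Y$
exactly when $A$ satisfies an upper square function estimate; see \cite{HS}
for a recent counterpart concerning observability. Without that estimate,
Haak \cite{Haak} identified \eqref{eq:weiss}, in the exponentially stable
case, with an $L^{2,\infty}$ bound for the output. Together with McIntosh's
theorem \cite{McIntosh}, Le~Merdy's result says that such a semigroup on a
Hilbert space has a bounded calculus if and only if the conjecture holds for
$A$ and $A^*$. For general exponentially stable Hilbert space semigroups,
Zwart \cite{Zwart} deduced a bounded calculus from the existence of an
admissible and exactly observable output.

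Is the Weiss conjecture itself still tied to the calculus when analyticity is
dropped? The three theorems below answer this for scalar outputs. To state
them, let $C$ be scalar, $x\in\cD(A)$ and $\rho\ge0$. By Plancherel's theorem,
\begin{equation}\label{eq:horizon}
 \iint_{r>\rho}|C(\la+A)^{-2}x|^2\,r\ud r\ud s
 =\frac\pi2\int_0^\infty(1+2\rho t)e^{-2\rho t}\,|CT(t)x|^2\ud t .
\end{equation}
Restricting to $r>\rho$ therefore amounts to observing up to time $1/\rho$.
We allow this horizon to depend on the frequency $s$.

\begin{definition}
A \emph{horizon set} is a Borel set $G\subset\CC_+$ with $G+t\subset G$ for
all $t>0$. We say that $A$ has the \emph{local Weiss property} if there is a
constant $K$ such that
\begin{equation}\label{eq:local}
 \iint_G|C(\la+A)^{-2}x|^2\,r\ud r\ud s
 \le K^2\norm x^2\,\sup_{\la\in G}\,r\norm{C(\la+A)^{-1}}^2
\end{equation}
for all horizon sets $G$, all scalar $C$ and all $x\in X$.
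\end{definition}

By \eqref{eq:horizon}, the case $G=\CC_+$ gives the Weiss property.

\begin{theorem}\label{thm:A}
Let $X$ be a Hilbert space or, more generally, a Banach space of cotype~$2$.
If $A$ has a bounded calculus on $\CC_+$, then $A$ has the local Weiss
property with $K\le c_X\kappa$, where $c_X$ is an absolute constant for
Hilbert spaces. In particular, $A$ has the Weiss property, and for every
Banach space $Y$ the Weiss condition is equivalent to weak admissibility.
\end{theorem}

This contains Theorem~\ref{thm:JP}, and it applies to $X=L^p$ for $1\le
p\le2$. It is false on $\ell^p$ for $2<p<\infty$, as the example
$Ae_n=4^ne_n$, $Ce_n=2^n$ shows. Our main result is the converse on Hilbert
spaces. It shows that \eqref{eq:local} plays on the half plane the role that
square function estimates play on a sector.

\begin{theorem}\label{thm:B}
Let $-A$ generate a bounded $C_0$-semigroup on a Hilbert space. The following
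are equivalent.
\begin{enumerate}
\item $A$ has a bounded calculus on $\CC_+$.
\item $A$ and $A^*$ have the local Weiss property.
\end{enumerate}
Under {\rm(b)}, the constant $\kappa$ is bounded in terms of $M$ and the two
constants $K$.
\end{theorem}

One cannot restrict (b) to the single set $G=\CC_+$.

\begin{theorem}\label{thm:C}
There is an exponentially stable $C_0$-semigroup on a Hilbert space such that
$A$ and $A^*$ have the Weiss property, while $A$ does not have a bounded
calculus on $\CC_+$.
\end{theorem}

Several tools in the proofs are borrowed. Bourgain \cite{Bourgain86} applied
his theorem on $2$-summing operators \cite{Bourgain84} to polynomially
bounded operators, and we use it in the same way. The passage from the Weiss
condition to BMO goes back to \cite{Bonsall,JP}. Cutting off by outer
functions is standard in the interpolation theory of Hardy spaces
\cite{Kislyakov}. Formula \eqref{eq:repr} underlies the Besov calculus of
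\cite{BGT}. The idea of obtaining a calculus by identifying $X$ with a real
interpolation space is known for sectorial operators \cite{AMN}. Finally, the
averaging over block lengths in the counterexample is modelled on
quasicentral approximate units for nests \cite{Davidson}.

Complex conjugates of horizon sets are horizon sets. We may therefore write
\eqref{eq:local} as
\begin{equation}\label{eq:local2}
 \iint_G|Ck_\la(A)^2x|^2\,\frac{\ud r\ud s}{r}
 \le K^2\norm x^2\sup_{\la\in G}\norm{Ck_\la(A)}^2 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:A}]
Fix $x\ne0$ and $\eps>0$.

\step{Step 1: domination by an outer function.}
There is an outer function $h\in H^2$ such that
\begin{equation}\label{eq:pietsch}
 \norm h_2\le c_X\kappa\norm x,\qquad
 \norm{f(A+\eps)x}\le\norm{fh}_2\quad(f\in\cR).
\end{equation}
Indeed, Bourgain's theorem \cite{Bourgain84} states that every bounded
operator $u$ from the disc algebra into a space $X$ of cotype $2$ is
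$2$-summing, with $\pi_2(u)\le c_X\norm u$. The uniform closure of $\cR$ is a
copy of the disc algebra. Pietsch's theorem thus gives a positive measure
$\mu$ on $i\RR\cup\{\infty\}$, of mass at most $(c_X\kappa\norm x)^2$, with
$\norm{f(A)x}^2\le\int|f|^2\ud\mu$ for $f\in\cR$. Replacing $f$ by $f\phi_n$
and letting $n\to\infty$, we see that the mass at $\infty$ may be removed.
Since $|f|^2$ is subharmonic, \eqref{eq:pietsch} holds for the outer function
$h$ such that $|h|^2$ is the Poisson integral of $\mu$ at height $\eps$.

\step{Step 2: a symbol with bounded oscillation on large intervals.}
Let $G\subset\{r\ge\eps\}$ be a non-empty horizon set on which
$\norm{Ck_\la(A+\eps)}\le1$. For $f\in\cR$ with $f(\infty)=0$, put
$\ell(f)=Cf(A+\eps)x$. By \eqref{eq:pietsch},
\begin{equation}\label{eq:ell}
 |\ell(k_\la g)|\le\norm{gh}_2\qquad(\la\in G,\ g\in\cR).
\end{equation}
Using this for one point $\la_0\in G$, we find a function
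$\varphi\in(\la_0-z)H^2$ with $\ell(f)=\int fh\bar\varphi$. Here and below,
boundary functions are regarded as functions on $\RR$. For $\la\in G$ we have
on the boundary
\[
 \overline{k_\la}\,\varphi
 =r^{1/2}\,\frac{\varphi(z)-\varphi(\la)}{\la-z}
  +\varphi(\la)\overline{k_\la}.
\]
The first term belongs to $H^2$, and the second is orthogonal to $H^2$. Since
$\cR h$ is dense in $H^2$, \eqref{eq:ell} yields
$\int|\varphi-\varphi(\la)|^2|k_\la|^2\le1$.

The function $d(t)=\inf\{r+|s-t|: r+is\in G\}$ is $1$-Lipschitz, and
$d\ge\eps$. If an interval $I$ contains a point at which $d\le3|I|$, then
there is $\la\in G$ with $r=4|I|$ and $|k_\la|^2\gtrsim1/|I|$ on $I$. Writing
$\varphi_I$ for the mean of $\varphi$ on $I$, we conclude that
\begin{equation}\label{eq:osc}
 \frac1{|I|}\int_I|\varphi-\varphi_I|^2\lesssim1
 \qquad\text{for all such }I.
\end{equation}

Partition $\RR$ into cells $I_j=[t_j,t_{j+1})$, $j\in\ZZ$, where
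$t_{j+1}=t_j+d(t_j)/2$. Then $|I_j|\le d\le3|I_j|$ on $I_j$, and the lengths
of adjacent cells differ by a factor of at most $2$. Let $\EE$ denote
averaging over the cells. We claim that
$\norm{\EE\varphi}_{\rm BMO}\lesssim1$. Given an interval $I$, let $\tilde I$
be the union of the cells that meet $I$. If there are at most two of them,
\eqref{eq:osc} for $\tilde I$ bounds $|\EE\varphi-\varphi_{\tilde I}|$
pointwise on $I$. Otherwise $|\tilde I|\le5|I|$, and \eqref{eq:osc} for
$\tilde I$ bounds the mean of $|\EE\varphi-\varphi_{\tilde I}|$ on $I$.

\step{Step 3: the estimate.}
Put $u=h\,\overline{(\varphi-\EE\varphi)}$ and $v=\EE|u|$. By \eqref{eq:osc}
and the Cauchy--Schwarz inequality, $\norm v_2\lesssim\norm h_2$. Split
$\ell=\ell_1+\ell_2$, where
\[
 \ell_1(f)=\int fh\,\overline{\EE\varphi}+\int f\,\EE u,\qquad
 \ell_2(f)=\int f\,(u-\EE u).
\]
Fefferman's $H^1$--BMO inequality gives
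$|\ell_1(f)|\lesssim\norm f_2\norm h_2$. Hence $\ell_1(f)=\int f\bar F$ with
$F\in H^2$ and $\norm F_2\lesssim\norm h_2$. As
$|\ell_1(k_\la^2)|=2\pi r|F'(\la)|$, identity \eqref{eq:LP} gives
\[
 \iint_G|\ell_1(k_\la^2)|^2\,\frac{\ud r\ud s}r\lesssim\norm h_2^2 .
\]
For $\la\in G$ and $t\in I_j$ we have $|I_j|\le d(t)\le r+|s-t|$. In
particular, $r+|s-t|$ varies by a factor of at most $2$ on a cell. Since
$u-\EE u$ has mean zero on each cell,
\[
 |\ell_2(k_\la^2)|\lesssim r\int_\RR\Xi(\la,t)v(t)\ud t,
 \qquad \Xi(\la,t)=\frac{d(t)}{(r+|s-t|)^3}.
\]
The inequality $d(t)\le r+|s-t|$ also gives $\int_\RR\Xi\ud t\le2/r$ and
$\iint_G\Xi\ud r\ud s\le2$. By the Cauchy--Schwarz inequality,
\[
 \iint_G|\ell_2(k_\la^2)|^2\,\frac{\ud r\ud s}r
 \lesssim\norm v_2^2\lesssim\norm h_2^2 .
\]

Now let $G$ be any horizon set on which $\norm{Ck_\la(A)}\le1$. We apply what
has been proved to $\{\la: r\ge\eps,\ \la+\eps\in G\}$ and obtain
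\[
 \iint_{G\cap\{r\ge2\eps\}}|C(\bar\la+A)^{-2}x|^2\,(r-\eps)\ud r\ud s
 \lesssim(c_X\kappa\norm x)^2 .
\]
Letting $\eps\to0$ gives \eqref{eq:local2}. The assertion on weak
admissibility follows by considering the scalar operators $y^*\circ C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:B}]
Condition (a) passes to $A^*$, so it implies (b) by Theorem~\ref{thm:A}.
Assume (b), with a common constant $K$. Implicit constants will depend on $M$
and $K$ only.

\step{Step 0: preparations.}
For $\eps>0$ the resolvent identity gives
\[
 \norm{C(\la+\eps+A)^{-1}}\le(1+M)\norm{C(\la+2\eps+A)^{-1}}.
\]
Applying \eqref{eq:local} to $G+\eps$, we see that $A+\eps$ satisfies (b)
with constant $(1+M)K$. It suffices to prove (a) for $A+\eps$ uniformly in
$\eps$. So we assume that $\norm{T(t)}\le Me^{-\eps t}$.

If $f\in H^2$ is the Laplace transform of $u\in L^2(\RR_+)$, then
$f(A)=\int_0^\infty u(t)T(t)\ud t$ is now a bounded operator. This defines a
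homomorphism on the algebra $\cA=\CC+(H^2\cap H^\infty)$, which contains
$\cR$. We abbreviate $fx=f(A)x$ and $f^*y=f(A)^*y$. The polarised form of
\eqref{eq:LP} is
\begin{equation}\label{eq:repr}
 \dual{fx}y=-\frac2\pi\iint_{\CC_+}f'(\la)\dual{k_\la^2x}y\ud r\ud s,
 \qquad f\in H^2,
\end{equation}
and (b) implies, for all horizon sets $G$,
\begin{equation}\label{eq:LW}
 \iint_G|\dual{k_\la^2x}y|^2\,\frac{\ud r\ud s}r
 \lesssim\min\Bigl\{\norm y^2\sup_G\norm{k_\la x}^2,\
                    \norm x^2\sup_G\norm{k_\la^*y}^2\Bigr\}.
\end{equation}
The situation is symmetric in $A$ and $A^*$, so each statement below has an
adjoint version. Define
\begin{align*}
 [x]_\infty&=\sup_\la\norm{k_\la x},&
 [x]_1&=\sup\{|\dual xy|:[y]^*_\infty\le1\},\\
 [y]^*_\infty&=\sup_\la\norm{k_\la^*y},&
 [y]^*_1&=\sup\{|\dual xy|:[x]_\infty\le1\}.
\end{align*}
The quantities on the right may be infinite. We have the crude bounds
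\begin{equation}\label{eq:crude}
 [x]_\infty\le M\eps^{-1/2}\norm x,\qquad
 \norm x\le M\eps^{-1/2}[x]_1,
\end{equation}
which will only be used qualitatively. From \eqref{eq:LP}, \eqref{eq:repr}
and \eqref{eq:LW} with $G=\CC_+$ we get
\begin{equation}\label{eq:W1}
 \norm{fx}\lesssim\norm f_2[x]_\infty\qquad(f\in H^2).
\end{equation}
Consequently, for $g\in\cA$ and $h\in H^1\cap H^\infty$,
\begin{equation}\label{eq:W2}
 [gx]_\infty\lesssim\norm g_\infty[x]_\infty,\qquad
 [gx]_1\lesssim\norm g_\infty[x]_1,\qquad
 [hx]_1\lesssim\norm h_1[x]_\infty .
\end{equation}
For the first inequality take $f=k_\la g$. The second is dual to the adjoint
version of the first. For the third, write $h=h_1h_2$ with $|h_j|=|h|^{1/2}$
on $i\RR$, and use \eqref{eq:W1} and its adjoint version.

Thus $\cA$ acts boundedly for $[\,\cdot\,]_1$ and $[\,\cdot\,]_\infty$. We
shall show that the norm of $X$ is a real interpolation norm between these
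two. Three elementary resolvent estimates will be needed:
\begin{align}
 \norm{k_\la x}&\le2(n-1)\sup_{t\ge0}\,(r+t)^{-1/2}\norm{\phi_{\la+t}^nx}
   &&(n\ge2),\label{eq:P}\\
 \norm{\phi_\la(A)\phi_\mu(A)}&\le M\,(r+\Re\mu)/|\la-\mu|,\label{eq:O}\\
 \norm{k_{r+is}x}&\le(1+M)\norm{k_{r+it}x}&&(|s-t|\le r).\label{eq:H}
\end{align}
The first follows from
$(\bar\la+A)^{-1}=(n-1)\int_0^\infty t^{n-2}(\bar\la+t+A)^{-n}\ud t$, and the
other two from the resolvent identity.

\step{Step 1: a choice of phases.}
Let $I_j$ be finitely many disjoint dyadic intervals, and let $v_j\in X$.
There are unimodular random variables $\omega_j$ on a finite probability
space such that $\EE\,\omega_j\bar\omega_l=0$ for $j\ne l$ and, for every
outcome,
\begin{equation}\label{eq:phases}
 \Bigl\|\sum_{I_j\subset J}\omega_jv_j\Bigr\|^2
 =\sum_{I_j\subset J}\norm{v_j}^2
 \qquad\text{for every dyadic interval $J$.}
\end{equation}
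We use induction on the number of intervals. If there are at least two, split
them into two non-empty groups according to the halves of the smallest dyadic
interval that contains them all. If there is no such interval, use the two
half-lines. Choose phases for each group, and let $u_1,u_2$ be the resulting
sums. Given these, pick a unimodular $\omega$ with
$\Re\dual{u_1}{\omega u_2}=0$. Multiply the phases of the second group by
$\omega$ and by an independent random sign. The new phases have both
properties.

\step{Step 2: a weak-type estimate.}
Put $\cM x(s)=\sup_{r>0}\norm{k_{r+is}x}$ and
$\cM^*y(s)=\sup_{r>0}\norm{k_{r+is}^*y}$. We claim that
\begin{equation}\label{eq:weak}
 \norm{\cM x}_{L^{2,\infty}(\RR)}+\norm{\cM^*x}_{L^{2,\infty}(\RR)}
 \lesssim\norm x .
\end{equation}
Fix a bounded interval $W$. Let $a$ be the least constant such that
$|W\cap\{\cM x>1\}|\le a^2\norm x^2$ for all $x$, and define $a_*$ likewise
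with $\cM^*$. Both are finite by \eqref{eq:crude}. We show that
\begin{equation}\label{eq:boot}
 a^2\lesssim(1+a_*)^{2/3}.
\end{equation}
Together with its adjoint version, this bounds $a$ and $a_*$ independently of
$W$, which proves \eqref{eq:weak}.

Let $\Omega=W\cap\{\cM x>6\}$. By \eqref{eq:P}, for each $s\in\Omega$ there
is $r>0$ with $\norm{\phi_{r+is}^4x}>r^{1/2}$. If one of these $r$ exceeds
$|W|$, then $|\Omega|\le r\le M^8\norm x^2$, which suffices. Otherwise let
$L\ge2$, to be chosen below. Vitali's covering lemma gives finitely many
points $\la_j=r_j+is_j$, with $s_j\in W$ and $r_j\le|W|$, such that the
intervals $(s_j-Lr_j,s_j+Lr_j)$ are disjoint and
\[
 |\Omega|\le20L\sum_jr_j,\qquad \norm{\phi_j^4x}>r_j^{1/2},
 \qquad\text{where }\phi_j=\phi_{\la_j}.
\]
Put $y_j=\phi_j^4x/\norm{\phi_j^4x}$ and $v_j=r_j^{1/2}(\phi_j^2)^*y_j$. Let
$I_j$ be the dyadic interval containing $s_j$ with $r_j/2<|I_j|\le r_j$.
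These intervals are disjoint. With the phases of Step~1, put
$v=\sum_j\omega_jv_j$. We shall find a large horizon set on which
$\dual\cdot v$ satisfies the Weiss condition.

For a dyadic interval $J$ with centre $t_J$, let $\mu_J=|J|+it_J$ and
$v_J=\sum_{I_j\subset J}\omega_jv_j$. Then
\begin{equation}\label{eq:moments}
 \norm{(\mu_J+A^*)^nv_J}\le c_n|J|^{n+1/2}\qquad(n=0,1,2),
\end{equation}
with $c_n$ depending only on $M$. For $n=0$ this follows from
\eqref{eq:phases}. For $n=1$, and then $n=2$, we use induction on the length
of $J$. If $J=I_j$, the estimate follows from
$\norm{(\mu_J+A^*)\phi_j(A)^*}\lesssim r_j$. Otherwise $v_J=v_{J'}+v_{J''}$,
where $J',J''$ are the halves of $J$, and $\mu_{J'},\mu_{J''}$ are within
distance $|J|$ of $\mu_J$. By the binomial formula, the left side of
\eqref{eq:moments} is then at most
\[
 \Bigl(2^{1/2-n}c_n+2\sum_{i<n}\tbinom nic_i\Bigr)|J|^{n+1/2}.
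\]
Since $2^{1/2-n}<1$, the induction closes if $c_n$ is large enough.

Next consider the function
\[
 \Theta(s)=\sum_{j:\ |s-s_j|\ge Lr_j}\frac{r_j^{5/2}}{|s-s_j|^2}\,\cM^*y_j(s),
\]
which does not depend on the phases. For measurable $S\subset W$ we have
$\int_S\cM^*y_j\le2a_*|S|^{1/2}$. Summing over dyadic annuli around $s_j$
gives $\int_W\Theta\lesssim a_*L^{-3/2}\sum_jr_j$. Put $c=1/(10M)$ and
\[
 E_j=\{s\in W:|s-s_j|\le cr_j,\ \Theta(s)\le1\},\qquad
 G=\bigcup_j\{r+is:s\in E_j,\ r\ge r_j\}.
\]
We take for $L$ a sufficiently large constant multiple of $(1+a_*)^{2/3}$.
Chebyshev's inequality then gives $\sum_j|E_j|\ge\frac c2\sum_jr_j$.

Let $\la\in G$, say $s\in E_l$ and $r\ge r_l$. Let $\ell$ be the power of $2$
in $[r,2r)$. The part of $v$ with $|I_j|\le\ell$ is $\sum_{|J|=\ell}v_J$. By
\eqref{eq:moments}, $v_J=(\phi_{\mu_J}^2)^*w_J$ with
$\norm{w_J}\lesssim\ell^{1/2}$. Hence, by \eqref{eq:O},
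\[
 \sum_{|J|=\ell}\norm{(\phi_\la^3)^*v_J}
 \lesssim\ell^{1/2}\sum_{|J|=\ell}
   \min\Bigl\{1,\frac{\ell}{|\la-\mu_J|}\Bigr\}^2\lesssim r^{1/2}.
\]
If $|I_j|>\ell$, then $r_j>r$ and $j\ne l$, so that $|s-s_j|\ge Lr_j$. Again
by \eqref{eq:O},
\[
 \sum_{|I_j|>\ell}\norm{(\phi_\la^3)^*v_j}
 \le\sum_{|I_j|>\ell}r_j^{1/2}\norm{\phi_\la(A)\phi_j(A)}^2
     \norm{\phi_\la^*y_j}
 \lesssim r^{1/2}\Theta(s)\le r^{1/2}.
\]
As $G$ is a horizon set, \eqref{eq:P} now gives
$\sup_G\norm{k_\la^*v}\lesssim1$ for every outcome of the phases. We apply
\eqref{eq:LW} and take expectations:
\[
 \sum_j\iint_G|\dual{k_\la^2x}{v_j}|^2\,\frac{\ud r\ud s}r\lesssim\norm x^2 .
\]
For $s\in E_j$ and $r_j\le r\le(1+c)r_j$, the resolvent identity gives
$(\bar\la+A)^{-2}=(1+\Psi)\,r_j^{-2}\phi_j(A)^2$ with
$\norm\Psi\le(1+2cM)^2-1\le\frac12$. Therefore
$|\dual{k_\la^2x}{v_j}|\ge\frac12r_j^{-1/2}\norm{\phi_j^4x}\ge\frac12$ at
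these points. It follows that $\sum_j|E_j|\lesssim\norm x^2$, and hence that
$|\Omega|\lesssim L\norm x^2$. This proves \eqref{eq:boot}.

\step{Step 3: truncation.}
For all $x\in X$ and $\tau>0$ there is $g\in\cA$ with
\begin{equation}\label{eq:CZ}
 \norm g_\infty\le1,\qquad [gx]_\infty\le\tau,\qquad
 \norm{1-g}_p^p\lesssim\norm x^2/\tau^2\quad(\tfrac32\le p\le3).
\end{equation}
By homogeneity it suffices to obtain $[gx]_\infty\lesssim1$ and
$\norm{1-g}_p^p\lesssim\norm x^2$. Let $u=4\log^+((1+M)\cM x)$. By
\eqref{eq:weak}, $\norm u_{3/2}^{3/2}\lesssim\norm x^2$. By the theorem of
M.~Riesz there is $U\in H^{3/2}$ whose real part is the Poisson integral of
$u$, with $\norm U_{3/2}\lesssim\norm u_{3/2}$. Put $\gamma=e^{-U}$ and
$g=\gamma^2$. Then $|g|\le1$ and $|1-g|\le2\min\{1,|U|\}$. Only the bound for
$[gx]_\infty$ remains to be proved.

Let $\varrho(\la)=\sup_{t\ge0}\norm{k_{\la+t}x}$. By \eqref{eq:H},
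$u\ge4\log^+\varrho(\la)$ on $[s-r,s+r]$. This interval has harmonic measure
$\frac12$ at $\la$, so $|\gamma|\le\min\{1,\varrho^{-2}\}$. The sets
$G_n=\{\varrho\le2^n\}$, $n\ge0$, are horizon sets that cover $\CC_+$. With
$G_{-1}=\emptyset$, we have $|\gamma|\le4^{1-n}$ on $G_n\setminus G_{n-1}$.
For $\mu\in\CC_+$,
\[
 (k_\mu g)'=2\gamma\,(k_\mu\gamma)'-\gamma^2k_\mu' ,
\]
so \eqref{eq:LP} gives
$\iint_{G_n\setminus G_{n-1}}|(k_\mu g)'|^2\,r\ud r\ud s\lesssim16^{-n}$.
Split the integral in \eqref{eq:repr} accordingly, and apply \eqref{eq:LW} on
each $G_n$. This yields
\[
 |\dual{k_\mu gx}y|\lesssim\sum_{n\ge0}4^{-n}2^n\norm y\lesssim\norm y,
\]
which proves \eqref{eq:CZ}.

\step{Step 4: three consequences.}
First,
\begin{equation}\label{eq:RW}
 \norm x^2\lesssim[x]_\infty[x]_1 .
\end{equation}
Indeed, with $g$ from the adjoint version of \eqref{eq:CZ}, estimate
\eqref{eq:W1} gives
\[
 \norm x^2=\dual x{g^*x}+\dual{(1-g)x}x
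 \le\tau[x]_1+c'\,\tau^{-1}[x]_\infty\norm x^2
\]
with $c'\lesssim1$, and we take $\tau=2c'[x]_\infty$.

Second, for finitely many $h_j\in H^2\cap H^\infty$ and $b_j\in X$ with
$[b_j]_\infty\le1$,
\begin{equation}\label{eq:sum}
 \Bigl\|\sum_jh_jb_j\Bigr\|\lesssim\Bigl\|\sum_j|h_j|\Bigr\|_2 .
\end{equation}
Replacing $h_j$ by $h_j\phi_n$ and letting $n\to\infty$, we may assume that
$0\ne h_j\in H^1$. For $\eta>0$ let $f$ be the outer function with boundary
modulus $\sum_j(|h_j|+\eta|h_j|^{1/2})$. Then $f$ and $g_j=h_j/f$ belong to
$H^2\cap H^\infty$, and $\sum_j|g_j|\le1$. Put $b=\sum_jg_jb_j$. By
\eqref{eq:RW} and \eqref{eq:W2},
\[
 \norm{\phi_\la^2b}^2\lesssim[\phi_\la^2b]_\infty[\phi_\la^2b]_1
 \lesssim[b]_\infty\sum_j\norm{\phi_\la^2g_j}_1\le\pi r\,[b]_\infty .
\]
By \eqref{eq:P}, $[b]_\infty^2\lesssim[b]_\infty$. As $[b]_\infty$ is finite,
$[b]_\infty\lesssim1$. Now $\sum_jh_jb_j=fb$, so \eqref{eq:sum} follows from
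\eqref{eq:W1} as $\eta\to0$.

Third, if finitely many vectors $x_k$, $k\in\ZZ$, satisfy
$[x_k]_\infty\le2^k\alpha_k$ and $[x_k]_1\le2^{-k}\alpha_k$, then
\begin{equation}\label{eq:J}
 \Bigl\|\sum_kx_k\Bigr\|^2\lesssim\sum_k\alpha_k^2 .
\end{equation}
We may assume that $\alpha_k>0$. Put $x_{k,0}=x_k$ and
$x_{k,n+1}=g_{k,n}x_{k,n}$, where $g_{k,n}$ is given by \eqref{eq:CZ} for
$x_{k,n}$ and $\tau=2^{k-n-1}\alpha_k$. Then
$[x_{k,n}]_\infty\le2^{k-n}\alpha_k$. A product of the functions $g_{k,n}$ is
a single element of $\cA$ bounded by $1$. Hence \eqref{eq:W2} gives
$[x_{k,n}]_1\lesssim2^{-k}\alpha_k$, uniformly in $n$. By \eqref{eq:RW},
$\norm{x_{k,n}}^2\lesssim2^{-n}\alpha_k^2$. With $h_{k,n}=1-g_{k,n}$ we
obtain
\[
 x_k=\sum_{n\ge0}h_{k,n}x_{k,n},\qquad
 \norm{h_{k,n}}_p^p\lesssim2^n4^{-k}\quad(\tfrac32\le p\le3).
\]
For $l\ge k$, H\"older's inequality gives
\[
 2^{k+l}\int|h_{k,n}h_{l,n}|
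 \le2^{k+l}\norm{h_{k,n}}_3\norm{h_{l,n}}_{3/2}\lesssim2^n\,2^{-(l-k)/3}.
\]
Therefore, by \eqref{eq:sum},
\[
 \Bigl\|\sum_kh_{k,n}x_{k,n}\Bigr\|^2
 \lesssim\Bigl\|\sum_k2^{k-n}\alpha_k|h_{k,n}|\Bigr\|_2^2
 \lesssim2^{-n}\sum_k\alpha_k^2 .
\]
Taking square roots and summing over $n$ proves \eqref{eq:J}.

\step{Step 5: conclusion.}
For $k\in\ZZ$ let
\[
 \beta_k(x)=\sup\{|\dual xy|:[y]^*_\infty\le2^k,\ [y]^*_1\le2^{-k}\}.
\]
The adjoint version of \eqref{eq:W2} shows that
$\beta_k(gx)\lesssim\norm g_\infty\beta_k(x)$ for $g\in\cA$. Thus (a) follows
once we prove that
\begin{equation}\label{eq:norm}
 \sum_k\beta_k(x)^2\lesssim\norm x^2\lesssim\sum_k\beta_k(x)^2 .
\end{equation}
The first inequality is dual to the adjoint version of \eqref{eq:J}.

For the second, let $(\alpha_k)\in\ell^2(\ZZ)$ with $\alpha_k>\beta_k(x)$.
Let $B_1,B_\infty\subset X$ be the unit balls of $[\,\cdot\,]_1$ and
$[\,\cdot\,]_\infty$. The supremum defining $\beta_k$ is taken over the polar
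of $2^{-k}B_1\cup2^kB_\infty$. By the bipolar theorem, $x/\alpha_k$ lies in
the closure of $2^{-k}B_1+2^kB_\infty$. Since $B_\infty$ is a neighbourhood
of $0$ by \eqref{eq:crude}, we can write
\[
 x=x_k'+x_k'',\qquad[x_k']_1\le2^{-k}\alpha_k,\qquad
 [x_k'']_\infty\le2^{k+1}\alpha_k .
\]
Apply \eqref{eq:J} to $x_k=x_k'-x_{k+1}'=x_{k+1}''-x_k''$, $-n\le k<n$. Their
sum is $x-x_{-n}''-x_n'$, so
\[
 \norm{x-x_{-n}''-x_n'}^2\lesssim\sum_k\alpha_k^2 .
\]
By \eqref{eq:crude}, $[x_{-n}''+x_n']_\infty\to0$ as $n\to\infty$. Since
$k_1(A)$ is injective, every weak limit point of the bounded sequence
$x-x_{-n}''-x_n'$ equals $x$. Hence $\norm x^2\lesssim\sum_k\alpha_k^2$,
which proves \eqref{eq:norm}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:C}]
We construct a Hilbert norm lying between two norms for which the calculus is
bounded. The Weiss condition for $A$ will not distinguish it from the smaller
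one, and the Weiss condition for $A^*$ will not distinguish it from the
larger one. In this proof, $|\cdot|$ denotes the original norms of Hilbert
spaces and the corresponding operator norms.

\step{Step 1: an almost invariant seminorm.}
For every $\delta>0$ there is an $n$ with the following property. Given
$1\ge r_1>\dots>r_n>0$, there are a Hilbert space
$E=E_1\oplus\dots\oplus E_n$, self-adjoint contractions $S_l$ on $E_l$, and
an operator $R$ of norm one from $E$ into a Hilbert space, such that
$N_0=\bigoplus_l(r_l+iS_l)$ satisfies
\begin{equation}\label{eq:R}
\begin{aligned}
 |Ry|&\le\delta|y|&&(y\in E_l,\ 1\le l\le n),\\
 |Rg(N_0)y|&\le\norm g_\infty\,(|Ry|+\delta|y|)&&(y\in E,\ g\in H^\infty).
\end{aligned}
\end{equation}

Let $n=2^p$. Let $s_1=0$, and let $s_l-s_{l-1}$ be independent Cauchy random
variables with scale parameters $r_{l-1}-r_l$. Let $\cF_l$ be generated by
$s_1,\dots,s_l$. If $\norm g_\infty\le1$, then $g_l=g(r_l+is_l)$ is a
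martingale bounded by $1$, by the Poisson formula. For $1\le j\le p$, let
$\cB_j$ be the partition of $\{1,\dots,n\}$ into consecutive blocks of length
$2^j$. For a block $B$, write $\cF_B$, $\EE_B$ and $g_B$ for the
$\sigma$-algebra, the conditional expectation and the value of the martingale
at its first index. For $y\in\bigoplus_lL^2(\cF_l)$ define
\[
 R_0y=p^{-1/2}\Bigl(2^{-j/2}\sum_{l\in B}\EE_By_l\Bigr)_{1\le j\le p,\ B\in\cB_j}
 \in\bigoplus_{j,B}L^2(\cF_B).
\]
This is a contraction, and it has norm at most $p^{-1/2}$ on each summand.
The difference between $R_0(g_ly_l)_l$ and $(g_B(R_0y)_B)_B$ is
$p^{-1/2}(V_j^*y)_j$, where
\[
 V_j:\bigoplus_{B\in\cB_j}L^2(\cF_B)\to\bigoplus_lL^2(\cF_l),\qquad
 (V_j\xi)_l=2^{-j/2}\,\overline{(g_l-g_B)}\,\xi_B\quad(l\in B).
\]
Clearly $|V_j|\le1$. Let $j'\le j$. For $l\in B'\subset B$ with
$B'\in\cB_{j'}$, split $g_l-g_B=(g_l-g_{B'})+(g_{B'}-g_B)$. The resulting
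second part of $V_j\xi$ is annihilated by $V_{j'}^*$, because
$\EE_{B'}(g_l-g_{B'})=0$. By orthogonality of martingale increments, the
squared norm of the first part is at most
\[
 2^{j'-j}\sum_{B\in\cB_j}\EE\Bigl(|\xi_B|^2\,
   \EE_B\sum_{B'\subset B}|g_{\max B'}-g_{B'}|^2\Bigr)\le2^{j'-j}|\xi|^2 .
\]
Thus $|V_{j'}^*V_j|\le2^{-|j-j'|/2}$, and hence
$\sum_j|V_j^*y|^2\le6|y|^2$. It follows that
$|R_0(g_ly_l)_l|\le|R_0y|+(6/p)^{1/2}|y|$.

Now let $E_l$ consist of the functions in $L^2(\cF_l)$ that vanish off the
event $\{|s_l|\le1\}$, and let $S_l$ be multiplication by $s_l$. Each of
these events has probability at least $\frac12$. Testing on
$y_l=n^{-1/2}1_{\{|s_l|\le1\}}$ shows that the restriction of $R_0$ to $E$
has norm at least $\frac12$. Let $R$ be this restriction, normalised. Then
\eqref{eq:R} holds as soon as $2(6/p)^{1/2}\le\delta$.

\step{Step 2: iteration.}
Call a positive measure $\nu$ on $\CC_+$ \emph{normalised} if
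$\int|k_\mu|^2\ud\nu\le1$ for all $\mu\in\CC_+$. We claim that, for every
integer $m\ge0$ and every $\eps\in(0,1)$, there exist the following objects:
a Hilbert space $\cH$, a bounded normal operator $N$ on $\cH$ with
$\sigma(N)\subset\CC_+$, operators $D,F$ from $\cH$ into a common Hilbert
space, a vector $e\in\cH$ and a functional $\zeta$ on $\cH$. In terms of the
Hilbert norms
\[
 \norm y^2=|y|^2+|(D-F)y|^2,\qquad\norm y_+^2=|y|^2+|Dy|^2,
\]
they have these properties.
\begin{itemize}
\item[(i)] $|D|\le2^m$ and $|Fy|^2+4^{m+1}|\zeta(y)|^2\le16|Dy|^2$.
\item[(ii)] $\norm e\le1$ and $\zeta(e)=1$.
\item[(iii)] $\norm{e^{-tN}y}\le(1+\eps)\norm y$ for $t\ge0$, and
 $\norm{g(N)y}_+\le(1+\eps)\norm g_\infty\norm y_+$ for $g\in H^\infty$.
\item[(iv)] For each $\la\in\CC_+$ there are a Borel set
 $\Delta\subset\sigma(N)$, with spectral projection $Q$, and a linear
 operator $L$ on $\cH$ such that
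 \[
  |FQ|\le\eps,\qquad QL=Q,\qquad\norm{Ly}\le(2+\eps)|y|,
 \]
 and $\int_{\sigma(N)\setminus\Delta}|k_\la|^2\ud\nu\le\eps$ for every
 normalised $\nu$.
\end{itemize}
Note that (i) and (ii) imply
\begin{equation}\label{eq:cons}
 |\zeta|\le2,\qquad|F|\le2^{m+2},\qquad\norm y\le5\norm y_+,\qquad
 \norm e_+\ge2^{m-1}.
\end{equation}
All four properties persist when $N$ is replaced by $it+\eta N$ with
$t\in\RR$ and $\eta>0$, because
$k_\la(it+\eta z)=\eta^{-1/2}k_{(\la-it)/\eta}(z)$.

For $m=0$ take $\cH=\CC$, $N=D=Q=L=1$, $F=0$, $e=2^{-1/2}$ and
$\zeta(y)=2^{1/2}y$. Suppose that the objects have been constructed for $m$
and $\eps$. It suffices to construct them for $m+1$ and $2\eps$. We shall
choose a small $\delta$, which determines $n$, and then a small $\theta>0$.
Apply Step~1 with $r_l=\theta^{2l}$, and put $\eta_l=\theta r_l$. For
$k\in\ZZ$, let $E_{l,k}$ be the spectral subspace of $S_l$ for
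$[kr_l,(k+1)r_l)$. Define $N_1$ on $E\otimes\cH$ by
\[
 N_1=I\otimes(ikr_l+\eta_lN)\quad\text{on }E_{l,k}\otimes\cH,
\]
and let $Z=I\otimes\zeta:E\otimes\cH\to E$. Choose $u\in E$ with
$|u|^2\le\frac12$ and $|Ru|=\frac12$. On $\cH'=E\oplus(E\otimes\cH)$, with
elements $y=(y_0,y_1)$, put $N'=N_0\oplus N_1$ and
\begin{align*}
 D'y&=\bigl(2^{m+1}Ry_0,\ (I\otimes D)y_1\bigr),& e'&=(u,\ u\otimes e),\\
 F'y&=\bigl(2^{m+1}RZy_1,\ (I\otimes F)y_1\bigr),&
 \zeta'(y)&=4\dual{Ry_0}{Ru}.
\end{align*}
With the Hilbert tensor norms on $E\otimes\cH$, the new norms are
\begin{align*}
 \norm y^2&=|y_0|^2+\norm{y_1}^2+4^{m+1}|R(y_0-Zy_1)|^2,\\
 \norm y_+^2&=|y_0|^2+\norm{y_1}_+^2+4^{m+1}|Ry_0|^2 .
\end{align*}
Inequalities between positive quadratic forms on $\cH$ extend to
$E\otimes\cH$. Hence $|F'y|^2\le16|(I\otimes D)y_1|^2$. Together with
$|\zeta'(y)|\le2|Ry_0|$, this gives (i). Property (ii) holds because
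$Z(u\otimes e)=u$. The second half of (iii) follows from \eqref{eq:R} if
$2^{m+1}\delta\le\eps$.

For the first half of (iii), let $\Gamma_t=e^{-tN_0}Z-Ze^{-tN_1}$ and
$\alpha=\min\Re\sigma(N)$. The operator $\Gamma_t$ maps $E_l\otimes\cH$ into
$E_l$, with norm at most
\[
 2\min\bigl\{t(2r_l+\eta_l|N|),\ e^{-tr_l}+e^{-\alpha t\eta_l}\bigr\}.
\]
For a given $t$, all indices $l$ with at most one exception satisfy
$tr_l\le\theta^{1/2}$ or $t\eta_l\ge\theta^{-1/2}$. For the exceptional index
we use the first line of \eqref{eq:R}. This gives
$|R\Gamma_t|\le4\delta+o(1)$ as $\theta\to0$, uniformly in $t$. By the second
line of \eqref{eq:R},
\[
 |R(e^{-tN_0}y_0-Ze^{-tN_1}y_1)|
 \le|R(y_0-Zy_1)|+(7\delta+o(1))\,|y| .
\]
This proves (iii) for small $\delta$ and $\theta$.

We turn to (iv). For small $\theta$, the clusters
$\sigma_{l,k}=ikr_l+\eta_l\sigma(N)$ are disjoint from one another and from
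$\sigma(N_0)$. If $\nu$ is normalised, then
$\nu(\sigma_{l,k})\lesssim\eta_l$, and hence
\[
 \int_{\sigma_{l,k}}|k_\la|^2\ud\nu
 \lesssim\frac{r\eta_l}{(r+\eta_l+|s-kr_l|)^2},
\]
with constants depending only on $N$. Fix $l$, and set aside one $k$ for
which $kr_l$ is nearest to $s$. The sum over the other $k$ is
$O(\eta_l/r_l)=O(\theta)$. The term set aside is
$O(\min\{r/\eta_l,\eta_l/r\})$, which is $O(\theta)$ for all $l$ with at most
one exception. So there is a pair $(l,k)$, depending on $\la$ but not on
$\nu$, such that all other clusters together contribute $O(n\theta)$. This is
at most $\eps$ if $\theta$ is small.

Let $\Pi$ be the orthogonal projection of $E$ onto $E_{l,k}$, so that
$|R\Pi|\le\delta$. Let $\Delta,Q,L$ be given by the induction hypothesis for
the point $(\la-ikr_l)/\eta_l$. The set
$\Delta'=\sigma(N_0)\cup(ikr_l+\eta_l\Delta)$, intersected with $\sigma(N')$,
satisfies the required integral bound. Its spectral projection is
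$Q'=I\oplus(\Pi\otimes Q)$, and $|F'Q'|\le2^{m+2}\delta+\eps$. Finally, put
\[
 L'y=\bigl(y_0,\ ((I-\Pi)y_0)\otimes e+(\Pi\otimes L)y_1\bigr).
\]
Then $Q'L'=Q'$ and
\[
 \norm{L'y}^2\le2|y_0|^2+(2+\eps)^2|y_1|^2
   +4^{m+1}\bigl|R\Pi\bigl(y_0-Z(I\otimes L)y_1\bigr)\bigr|^2 .
\]
The last term is $O(4^m\delta^2)|y|^2$. For small $\delta$ this completes the
induction.

\step{Step 3: the example.}
For $m\ge1$ take the objects of Step~2 with $\eps_m=16^{-m-2}$, and mark them
with the index $m$. After multiplying $N_m$ by a large number, we may assume
that $\norm{e^{-N_m}y}\le\frac12\norm y$. Let
\[
 X=\bigoplus_m(\cH_m,\norm\cdot),\qquad A=\bigoplus_mN_m .
\]
By (iii), $-A$ generates an exponentially stable $C_0$-semigroup. The spaces
$X_n=\bigoplus_{m\le n}\cH_m$ reduce $A$, and their union is a core for $A$
and for $A^*$. It is therefore enough to prove the two Weiss properties on
$X_n$, with constants independent of $n$. On $X_n$ we use the direct sums of
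the three norms and, for a given $\la$, of the operators $F_m$, $Q_m$ and
$L_m$.

Let $C$ be a functional on $X_n$ with $|Ck_\la(A)y|\le\norm y$ for all $\la$
and $y$. The number $w=\sup\{|Ck_\la(A)y|:\la\in\CC_+,\ |y|\le1\}$ is finite.
Represent $C$ by a vector with respect to the inner product of $|\cdot|$, and
apply (iv) to the spectral measures of its components. This gives
\[
 |Ck_\la(A)(I-Q)y|\le w\Bigl(\sum_m\eps_m\Bigr)^{1/2}|y|\le\frac w8\,|y| .
\]
Since $y=Ly+(I-Q)(y-Ly)$ and $|Ly|\le\norm{Ly}\le3|y|$, we get $w\le3+w/2$,
that is, $w\le6$. For the norm $|\cdot|$ the semigroup is contractive, so
Theorem~\ref{thm:A} yields
$\norm{CT(\cdot)y}_{L^2}\lesssim|y|\le\norm y$. Thus $A$ has the Weiss
property.

For $A^*$ we must show, by duality, that
$\norm{f(A)b}\lesssim\norm f_2$ for all $f\in H^2$ whenever $b\in X_n$
satisfies $\sup_\la\norm{k_\la(A)b}\le1$. The spectral measures of the
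components of such a $b$ are normalised. By (iv) and \eqref{eq:cons},
\[
 |Fk_\la(A)b|^2\le\sum_m\bigl(\eps_m+2^{m+2}\eps_m^{1/2}\bigr)^2\le1 ,
\]
so that $\norm{k_\la(A)b}_+\le2$. By (iii), the calculus is bounded by $2$
for the norm $\norm\cdot_+$. Theorem~\ref{thm:A}, applied to the adjoint of
$A$ with respect to this norm, gives
\begin{equation}\label{eq:plus}
 \norm{f(A)b}_+\lesssim\norm f_2\,\sup_\la\norm{k_\la(A)b}
 \qquad(f\in H^2,\ b\in X_n).
\end{equation}
As $\norm\cdot\le5\norm\cdot_+$, the operator $A^*$ has the Weiss property.

Suppose finally that $A$ has a bounded calculus on $\CC_+$, with constant
$\kappa$. Let $h$ be the outer function of \eqref{eq:pietsch} for $x=e_m$ and
$\eps=1$, and put $b=h(N_m+1)^{-1}e_m$. Then
$\norm{\psi(N_m+1)b}\le\norm\psi_2$ for $\psi\in\cR h$, and by density for
all $\psi\in H^2$. In particular, $\norm{k_\la(A+1)b}\le\pi^{1/2}$. By
exponential stability, $(\bar\la+A)^{-1}$ is uniformly bounded on $\CC_+$.
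The resolvent identity therefore gives $\sup_\la\norm{k_\la(A)b}\lesssim1$,
uniformly in $m$. By \eqref{eq:cons} and \eqref{eq:plus},
\[
 2^{m-1}\le\norm{e_m}_+=\norm{h(A+1)b}_+\lesssim\norm h_2\lesssim\kappa
\]
for every $m$, which is impossible.
\end{proof}

\medskip
\noindent{\bf Open problem:}
Theorem~\ref{thm:B} treats $A$ and $A^*$ together, and both are already used
in the proof of the weak-type estimate \eqref{eq:weak}. Le~Merdy's theorem,
in contrast, is one-sided. We do not know how to express the local Weiss
property of $A$ alone by an estimate in which no observation operator occurs,
nor whether it implies the $L^{2,\infty}$ bound for $\cM x$.

\end{document}
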